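\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[square]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{A short proof of ex-ante divergence in the flip-flopping game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fournier, Grillo and Tsodikovich study two symmetric candidates who choose platforms, learn the position of a uniformly distributed median voter, and may then change platform. A change carries a quadratic electoral cost with weight $a>0$ and a fixed organizational cost $\phi<\frac12$. Their main result is that, for $\phi>1/(1+4\sqrt{a(1+a)})$ and pure first-stage strategies, a subgame-perfect equilibrium exists, and its ex-ante platforms are divergent and unique up to exchanging the candidates. We give a simpler, self-contained proof. We solve the second stage by adding up deviation inequalities, and the first by maximizing the running average of one step function.
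\end{abstract}

\section{Introduction}

A candidate who learns from the polls that he has misjudged the electorate can revise his platform, but the revision costs him money and credibility. \citet{FGT}, henceforth FGT, show that the prospect of this choice can keep two office-motivated candidates apart. This paper gives a simpler proof of their main result. The model and the result are due to them.

\textbf{Model.}
Two candidates announce platforms. The median voter is then drawn uniformly from $[0,1]$ and observed, and each candidate may move. A move reduces the voter's utility by $a$ times its squared length, and costs the candidate $\phi\in(0,\frac12)$. Both parameters are common to the two candidates. As in FGT, strategies are pure in the first stage and may be mixed in the second.

\textbf{Results.}
We prove Proposition~3 of FGT in full (Proposition~\ref{prop:main} below), together with the description of second-stage play that it includes. When $\phi$ exceeds an explicit threshold $\Psi(a)$, a subgame-perfect equilibrium exists. All such equilibria have the same divergent platforms, up to exchanging the candidates, and the same payoffs. A few more lines give FGT's non-existence result for $\phi<\Psi(a)$, and show that uniqueness fails at $\phi=\Psi(a)$.

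\textbf{Contribution.}
The original proof reduces the second stage to $2\times2$ games through a three-part lemma on dominated and redundant actions. For the first stage, it computes four cut-offs for the median voter, excludes one side of the opponent by a reflection argument, maximizes a piecewise linear payoff, and intersects two best-reply functions. We replace these steps by two observations.

First, the candidates' payoffs add up to one minus the costs they pay. Comparing this total with what they could obtain by deviating determines the second-stage payoffs and probabilities of moving. The argument applies directly to arbitrary mixed strategies, so no action has to be eliminated.

Second, in a coordinate that puts the two candidates at $\pm1$, the continuation payoff is a step function that does not depend on the platforms. A single inequality for this function compares all platforms on both sides of the opponent. It shows that, above the threshold, both ends of $[0,1]$ must be equally far from the candidates' midpoint, and this identifies the equilibrium.

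\textbf{Literature.}
The game extends the spatial competition of \citet{Hotelling} and \citet{Downs}. Divergence as a way of saving on later costs also appears in \citet{EK} and \citet{AB}. The only earlier proof of the result that we know is FGT's. Our comparisons and numbering refer to their May 2023 preprint; we have not consulted the text of the journal version. From FGT we keep the optimal move, the parameter $\alpha$, and the distinction between secured and open elections.

The idea behind our first observation is known. A two-player contest with additive costs is strategically zero-sum in the sense of \citet{MV}; see \citet[Example~2]{HR}. \citet{SW} also obtain uniqueness in contests by summing deviation inequalities. The second-stage payoffs resemble those found by \citet{Siegel} for all-pay contests. Our second observation rests on the textbook comparison of average and marginal values. The proofs use no result from any of these papers.

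\textbf{Outline.}
Section~\ref{sec:model} recalls the game and Section~\ref{sec:eq} solves it. Section~\ref{sec:asym} explains why we keep the candidates symmetric. The appendix completes the proofs.

\section{The Model}\label{sec:model}

Fix $a>0$ and $\phi\in(0,\frac12)$. Platforms belong to a set $X$, which may be either $[0,1]$ or $\mathbb R$. Play proceeds in four steps.
\begin{enumerate}
\item Candidates $1$ and $2$ simultaneously choose ex-ante platforms $x_1,x_2\in X$.
\item The median voter $m$ is drawn uniformly from $[0,1]$, and $(x_1,x_2,m)$ becomes public.
\item The candidates simultaneously choose ex-post platforms $y_1,y_2\in X$. Candidate $i$ \emph{stays} if $y_i=x_i$ and \emph{moves} otherwise.
\item The median voter elects the candidate with the higher value of
\[
u_m(x_i,y_i)=-(m-y_i)^2-a(y_i-x_i)^2,
\]
and tosses a fair coin if the values are equal.
\end{enumerate}
A candidate receives $1$ if elected and $0$ otherwise, and pays $\phi$ if he moves. Throughout, subgame-perfect equilibria have pure first-stage strategies and arbitrary mixed second-stage strategies. We use the constants
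\[
\alpha=\sqrt{\frac{1+a}{a}}>1,\qquad
\rho=\frac{\alpha-1}{\alpha+1}\in(0,1),\qquad
\Psi(a)=\frac{1}{1+4\sqrt{a(1+a)}}.
\]

\section{Equilibrium analysis}\label{sec:eq}

Every second-stage subgame turns out to have a unique pair of equilibrium payoffs (Proposition~\ref{prop:second}). Backward induction therefore leaves a one-shot location game, which we solve in Proposition~\ref{prop:main}.

\subsection{Second Stage: Staying or Moving}

Fix $(x_1,x_2,m)$, and put $d_i=|m-x_i|$ and $\hat y_i=\frac{m+ax_i}{1+a}\in X$. Completing the square gives
\begin{equation}\label{eq:square}
u_m(x_i,y)=-(d_i/\alpha)^2-(1+a)(y-\hat y_i)^2 .
\end{equation}
Thus candidate $i$ offers the voter $-d_i^2$ by staying. The most he can offer is $-(d_i/\alpha)^2$, and only $\hat y_i$ achieves this. Choosing $\hat y_i$ is a move whenever $d_i>0$.

\begin{definition}
When $d_i<d_j$, we call $i$ the \emph{favorite} and $j$ the \emph{challenger}. The election is then \emph{secured} if $\alpha d_i<d_j$, and \emph{open} if $d_j\le\alpha d_i$.
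\end{definition}

In an open election, let $\theta$ be the probability that $\hat y_j$ defeats a favorite who stays. By \eqref{eq:square}, $\theta=1$, except that $\theta=\frac12$ when $d_j=\alpha d_i$. In both cases $\theta>\phi$.

\begin{proposition}[Second-stage equilibria]\label{prop:second}\leavevmode
\begin{enumerate}
\item[(i)] In a secured election, the only equilibrium is for both candidates to stay. The favorite gets $1$ and the challenger $0$.
\item[(ii)] In every equilibrium of an open election, the favorite moves with probability $1-\phi/\theta$ and gets $1-\phi$, while the challenger moves with probability $\phi/\theta$ and gets $0$. Moving to $\hat y_1$ and $\hat y_2$ with the corresponding probabilities is an equilibrium.
\item[(iii)] If $d_1=d_2$, the only equilibrium is $(\hat y_1,\hat y_2)$. Each candidate gets $\frac12-\phi$, or $\frac12$ if $d_1=d_2=0$.
\end{enumerate}
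\end{proposition}
\begin{proof}See Appendix~\ref{app:second}.\end{proof}

For given platforms, $\theta=\frac12$ occurs at finitely many values of $m$; we include this case so that every subgame is covered. Otherwise the probabilities in (ii) are $1-\phi$ and $\phi$, as in FGT. As they point out, the destination of a move need not be unique. For instance, when $\theta=1$, any platform close enough to $\hat y_j$ serves the challenger equally well.

\subsection{First Stage: Choice of Platforms}

Let $G(x,z)$ be the expected payoff of a candidate at $x$ whose opponent is at $z$. By Proposition~\ref{prop:second}, it does not depend on which second-stage equilibria are played, and $G(z,z)=\frac12-\phi$.

For $x\ne z$, put $h=|x-z|/2$ and describe the median voter by the coordinate $s$ given by
\[
m=\frac{x+z}{2}+s\,\frac{x-z}{2}.
\]
Then $|m-x|=h|s-1|$ and $|m-z|=h|s+1|$. The candidate is the favorite when $s>0$. He has secured the election when $\alpha|s-1|<|s+1|$, that is, when $\rho<s<1/\rho$. Apart from the null event $s=0$, his continuation payoff is therefore
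\[
w(s)=\begin{cases}
0&\text{if } s<0,\\
1&\text{if } \rho<s<1/\rho,\\
1-\phi&\text{otherwise.}
\end{cases}
\]
Suppose that $z\in[0,1]$. The candidate earns nothing on the far side of $z$. The part of $[0,1]$ on his own side has length $L=z$ if $x<z$, and $L=1-z$ if $x>z$. In the coordinate $s$, this part is an interval $[-1,S]$. Hence
\begin{equation}\label{eq:G}
G(x,z)=h\int_{-1}^{S}w(s)\,ds,\qquad L=h(1+S).
\end{equation}
For $L>0$, the payoff is thus $L$ times the average of $w$ over $[-1,S]$. The side of the opponent determines $L$, and the distance from him then determines $S$. When $\phi>\Psi(a)$, the average is largest at $S=1/\rho$ (Lemma~\ref{lem:average} in the appendix). This yields the main result.

\begin{proposition}[Divergence; FGT, Proposition 3]\label{prop:main}
Let $\Psi(a)<\phi<\frac12$. A subgame-perfect equilibrium exists. In every such equilibrium, up to exchanging the candidates,
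\[
(x_1,x_2)=\left(\frac1{\alpha+1},\frac{\alpha}{\alpha+1}\right),
\]
second-stage play is as in Proposition~\ref{prop:second}, and each candidate's expected payoff is
\begin{equation}\label{eq:value}
\frac12-\frac\phi2\left(\frac{\alpha-1}{\alpha+1}\right)^2 .
\end{equation}
\end{proposition}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The next proposition is not needed for this result. It shows that the condition $\phi>\Psi(a)$ cannot be relaxed. Its first part is Proposition~4 of FGT.

\begin{proposition}[Low organizational costs]\label{prop:low}\leavevmode
\begin{enumerate}
\item[(i)] If $\phi<\Psi(a)$, no subgame-perfect equilibrium exists. For $0<\epsilon\le\frac12$, neither candidate can gain more than $\epsilon$ by deviating from $(\frac12-\epsilon,\frac12+\epsilon)$.
\item[(ii)] If $\phi=\Psi(a)$, every pair $(\frac12-h,\frac12+h)$ with $0<h\le\rho/2$ is played in some subgame-perfect equilibrium.
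\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:low}.\end{proof}

\section{Asymmetric candidates}\label{sec:asym}

FGT's preprint also states an extension to electoral costs $a_1<a_2$ (their Proposition~7). We do not reprove it, because it fails when the two costs are close. Candidate~$1$ can copy $x_2$ and then move to $\hat y_1$. By \eqref{eq:square}, applied with each candidate's own cost, he then wins for every $m\neq x_2$. This guarantees him $1-\phi>\frac12$.

Now fix $a_2$ and $\phi\in(\Psi(a_2),\frac12)$, and let $a_1\uparrow a_2$. The extension's hypothesis $\phi>\max\{\Psi(a_1),\Psi(a_2)\}$ eventually holds. However, candidate~$1$'s payoff at the proposed equilibrium tends to \eqref{eq:value}, which is below $\frac12$, so copying is a profitable deviation. This incentive to imitate is familiar from the model of \citet{AP}, in which one candidate has an advantage. It does not affect the symmetric result.

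\appendix
\numberwithin{equation}{section}
\section{Proofs}

\subsection{A Lemma on Averages}

Let $K$ be the average of $w$ over $[-1,1/\rho]$:
\[
K=\frac{1/\rho-\phi\rho}{1+1/\rho}=\frac{1-\phi\rho^2}{1+\rho}<1 .
\]
Since $1/\rho-\rho=4\alpha/(\alpha^2-1)=4\sqrt{a(1+a)}$, we have
\begin{equation}\label{eq:threshold}
\int_{-1}^{1/\rho}\bigl(w(s)-(1-\phi)\bigr)\,ds
=\phi\,(1/\rho-\rho)-(1-\phi)=\frac{\phi}{\Psi(a)}-1 .
\end{equation}
So $\phi>\Psi(a)$ says exactly that $K>1-\phi$.

\begin{lemma}\label{lem:average}
If $\phi>\Psi(a)$, then $\int_{-1}^S w(s)\,ds\le K(1+S)$ for all $S\ge-1$, with equality exactly at $S=-1$ and $S=1/\rho$.
\end{lemma}
\begin{proof}
Since $1-\phi<K<1$, the function $w-K$ is positive on $(\rho,1/\rho)$ and negative elsewhere. Hence $\int_{-1}^S(w-K)\,ds$ starts at $0$, strictly decreases until $S=\rho$, strictly increases until $S=1/\rho$, and strictly decreases afterwards. At $S=1/\rho$ it equals $0$, by the definition of $K$.
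\end{proof}

\subsection{Proof of Proposition~\ref{prop:second}}\label{app:second}

Consider any equilibrium. Let $v_k$ be candidate $k$'s payoff, let $p_k$ be his probability of moving, and put $P=p_1+p_2$. Exactly one candidate wins, so
\begin{equation}\label{eq:total}
v_1+v_2=1-\phi P .
\end{equation}

\noindent(i) The favorite gets $1$ by staying, whatever the challenger does, and at most $1-\phi$ by moving. So he stays. The challenger then loses for sure, and stays as well.

\medskip
\noindent(ii) Let $i$ be the favorite and $j$ the challenger. By \eqref{eq:square}, $\hat y_i$ defeats every action of $j$. If $i$ stays, he wins when $j$ stays, and loses with probability at most $\theta$ when $j$ moves. Finally, $\hat y_j$ wins with probability $\theta$ when $i$ stays. Since no deviation is profitable,
\begin{align}
v_i&\ge1-\phi &&(i\text{ plays }\hat y_i), & v_j&\ge0 &&(j\text{ stays}),\label{eq:first}\\
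v_i&\ge1-\theta p_j &&(i\text{ stays}), & v_j&\ge\theta(1-p_i)-\phi &&(j\text{ plays }\hat y_j).\label{eq:second}
\end{align}
Add the two inequalities in each line and use \eqref{eq:total}. The first line gives $P\le1$. The second gives $(\theta-\phi)(P-1)\ge0$, that is, $P\ge1$. So $P=1$ and both sums are equalities. All four inequalities are therefore equalities, which gives the stated payoffs and probabilities.

Conversely, let the candidates move to $\hat y_i$ and $\hat y_j$ with these probabilities. The four right-hand sides are then the exact payoffs of the four actions, so each candidate is indifferent between his two. Any other move has the same cost and offers the voter less. The profile is thus an equilibrium.

\medskip
\noindent(iii) Suppose that $d_1=d_2>0$. Let $r_k\le p_k$ be the probability that $k$ plays $\hat y_k$, and put $R=r_1+r_2\le P$. The action $\hat y_i$ ties with $\hat y_j$ and defeats every other action, so $v_i\ge1-\phi-r_j/2$ for each $i$. Adding,
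\[
1-\phi R\ \ge\ v_1+v_2\ \ge\ 2-2\phi-R/2 .
\]
Thus $(\frac12-\phi)(R-2)\ge0$, which forces $r_1=r_2=1$. This profile is an equilibrium, because it pays $\frac12-\phi>0$ and every deviation loses the election.

If $d_1=d_2=0$, then $\hat y_k=x_k$. Staying is free and is the voter's unique best offer, so it is strictly dominant. \qed

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

By Proposition~\ref{prop:second}, it suffices to find the pure Nash equilibria of the game with payoff function $G$.

\emph{Best replies.} Fix $z\in[0,1]$. For $x\ne z$, Eq.~\eqref{eq:G} and Lemma~\ref{lem:average} give
\[
G(x,z)\le KL\le K\max\{z,1-z\},
\]
with equality throughout if and only if
\begin{equation}\label{eq:BR}
L\ge\tfrac12\quad\text{and}\quad S=1/\rho .
\end{equation}
The choice $x=z$ falls short of this bound, since $\frac12-\phi<\frac{1-\phi}2<\frac K2$. The conditions \eqref{eq:BR} can be met, by taking a side with $L\ge\frac12$ and $h=L/(1+1/\rho)$. They force $|x-z|=2h<L$, and hence $x\in(0,1)$. So the best replies to $z$ are exactly the platforms $x\neq z$ that satisfy \eqref{eq:BR}, and they lie in $(0,1)$.

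\emph{Equilibrium.} At least one equilibrium platform lies in $[0,1]$. Otherwise, each candidate could be the favorite for every $m$ by choosing the point of $[0,1]$ nearest his opponent. Each would then earn at least $1-\phi>\frac12$, contrary to \eqref{eq:total}. The other platform, being a best reply, is a different point of $[0,1]$.

So write $(x_1,x_2)=(c-h,c+h)$ with $h>0$. The candidates' values of $S$ are $c/h$ and $(1-c)/h$. Both equal $1/\rho$ if and only if $c=\frac12$ and $h=\rho/2$. In that case both candidates have $L=(1+\rho)/2>\frac12$, so \eqref{eq:BR} holds for both. Up to exchanging the candidates, there is therefore exactly one equilibrium,
\[
(x_1,x_2)=\left(\frac{1-\rho}2,\frac{1+\rho}2\right)=\left(\frac1{\alpha+1},\frac\alpha{\alpha+1}\right),
\]
and it pays each candidate $KL=(1-\phi\rho^2)/2$. \qed

\subsection{Proof of Proposition~\ref{prop:low}}\label{app:low}

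Fix $z\in[0,1]$ and put $B=(1-\phi)\max\{z,1-z\}$, so that $G(z,z)<B$. For $x\ne z$, rewrite \eqref{eq:G} as
\[
G(x,z)=(1-\phi)L+hJ(S),\qquad J(S)=\int_{-1}^S\bigl(w(s)-(1-\phi)\bigr)\,ds .
\]
The function $J$ is bounded, negative on $(-1,0]$ and nondecreasing on $[0,\infty)$. By \eqref{eq:threshold}, it equals $\phi/\Psi(a)-1$ on $[1/\rho,\infty)$.

\medskip
\noindent(i) Here $J(S)<0$ whenever $L>0$, so $G(x,z)<B$ for all $x$. Yet $G(x,z)\to B$ as $x\to z$ from a side with $L\ge\frac12$. Thus no $z\in[0,1]$ has a best reply. As in Appendix~\ref{app:main}, an equilibrium would need a platform in $[0,1]$, so there is none. At $(\frac12-\epsilon,\frac12+\epsilon)$, each candidate is the favorite with probability $\frac12$. He earns at least $(1-\phi)/2$, and no deviation gives him more than $B=(1-\phi)(\frac12+\epsilon)$.

\medskip
\noindent(ii) Here $J\le0$, with equality on $[1/\rho,\infty)$. So $G(x,z)\le B$, with equality when $L\ge\frac12$ and $S\ge1/\rho$. At the stated pairs, both candidates have $L=\frac12+h$ and $S=1/(2h)\ge1/\rho$. \qed

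\end{document}
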